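# The Optimal Convergence Rate of Linear Observers for Vibrating Structures with Finitely Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undamped infinite-dimensional oscillating systems with simple frequencies and finitely many outputs are considered. Every mode is assumed to be visible, and the output operator is assumed to be bounded relative to the generator. No spectral gap is required. A function $\Phi(T)$ is computed from the frequencies not exceeding $T$ and their output coefficients. Up to logarithmic factors, every causal linear estimator with bounded impulse responses needs time $\Phi(T)^{1/2}$ to halve the error carried by these modes, and one Luenberger observer with a constant gain does so in time $\Phi(4T)^{1/2}$ for all $T$. This gives a formula for the optimal exponent of polynomial convergence. The exponents attained by constant gains are characterized by the boundedness of a Cauchy matrix. The results are applied to strings, rectangular membranes and rectangular cavities with generic parameters. An example shows that polynomial Hautus inequalities do not determine the optimal exponent.

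## I. INTRODUCTION

A flexible structure has infinitely many modes and only a few sensors. If it is undamped and the output operator is bounded, no Luenberger observer [1] with a bounded gain converges exponentially [2]. The basic quantitative question is then how fast the state can be reconstructed from the given sensors.

A. Zuyev and J. Kalosha [3] proved the asymptotic convergence of an observer with the collocated gain $F=C^*\operatorname{diag}(\gamma_s)$ and left its rate open. In [4] they obtained a polynomial rate for one output and uniformly separated frequencies. Chill, Paunonen, Seifert, Stahn and Tomilov [5] derived rates for collocated gains from non-uniform Hautus inequalities, without a gap condition. The Hautus test also decides the exact observability of diagonal systems with finitely many outputs [6].

For well separated frequencies, general gains are covered by the pole assignment theorems of Sun [7] and of Xu and Sallet [8]. Related transformations give exponential rates in Fredholm backstepping [9], again under separation conditions. Such conditions typically fail for structures in more than one space dimension. The characterization of polynomial stabilizability was raised as an open question in [10].

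In the present work, the rate is optimized over all bounded gains, and in fact over all causal linear estimators with bounded impulse responses. We assume only that the frequencies are simple and tend to infinity, that every mode is visible, and that the finite-dimensional output is bounded relative to the generator. For one output with modal coefficients $c_j$, the answer is expressed through
$$
\Phi(T)=\sum_j\frac1{|c_j|^2}+\max_{x}\sum_{\omega_j<x<\omega_k}\frac{|c_k/c_j|^2+|c_j/c_k|^2}{(\omega_j-\omega_k)^2},\tag{1}
$$
where only the frequencies in $[-T,T]$ are counted. For several outputs, $\Phi(T)$ is the value of a finite-dimensional concave maximization problem. Our main result, Theorem 1, implies that the rate $t^{-1/\alpha}$ is attainable for $\alpha>\alpha_*$ and impossible for $\alpha<\alpha_*$, where
$$
\alpha_*=\limsup_{T\to\infty}\frac{\log\Phi(T)}{2\log T}.\tag{2}
$$
The theorem also covers functions $\Phi$ of arbitrary growth.

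Our design uses the Sylvester equation of [1]. The link between rank-one perturbations and two-weight Hilbert transforms is known in operator theory [11], [12]. The two estimates in Lemma 3 adapt the bisection argument for triangular truncation [13] and the low numerical rank of Cauchy blocks [14].

Section II describes the system and the estimators. The observer is constructed in Section III, and $\Phi$ is studied in Section IV. Section V contains Theorem 1 and an exact criterion for constant gains (Theorem 2). Section VI treats the wave equation in a box. Section VII compares the results with the collocated observer and with the Hautus test.

## II. OSCILLATING SYSTEM WITH OUTPUT AND ITS ESTIMATORS

Consider the oscillators $\dot\xi_j=\omega_j\eta_j$, $\dot\eta_j=-\omega_j\xi_j$, $j\in\mathbb N$, with $r$ real linear outputs. A known input cancels in the observation error, so we omit it. Put $J=\mathbb Z\setminus\{0\}$, $\omega_{-j}=-\omega_j$ and $z_{\pm j}=(\xi_j\mp i\eta_j)/\sqrt2$. The system becomes
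$$
\dot z=Az,\qquad y=Cz=\sum_{j\in J}c_jz_j,\qquad z\in H=\ell^2(J),\tag{3}
$$
where $A=\operatorname{diag}(i\omega_j)$ and the columns $c_j\in\mathbb C^r$ satisfy $c_{-j}=\overline{c_j}$.

**Assumption 1.** The frequencies satisfy $0<\omega_1<\omega_2<\dots$ and $\omega_j\to\infty$.

**Assumption 2.** All $c_j$ are nonzero, and $\kappa^2:=\sum_{j\in J}|c_j|^2/\omega_j^2<\infty$.

The last condition means that $C$ is bounded on $D(A)$. It covers the bounded outputs of [3] and many point sensors. We denote by $P_T$ the orthogonal projection onto the modes in $J_T=\{j:|\omega_j|\le T\}$, always with $T\ge\max(1,\omega_1)$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and $a\lesssim b$ means $a\le\mathrm{const}\cdot b$.

A *gain* is a linear map $F:\mathbb C^r\to H$. It is *real* if its rows satisfy $F_{-j}=\overline{F_j}$. The observer $\dot{\hat z}=A\hat z+F(y-C\hat z)$ has the error dynamics
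$$
\dot e=(A-FC)e,\qquad D(A-FC)=D(A).\tag{4}
$$

The lower bounds will hold in a larger class. An *estimator* is a rule
$$
\hat z(t)=\int_0^t\mathcal K(t,s)y(s)\,ds
$$
with a kernel $\mathcal K(t,s):\mathbb C^r\to H$ that is measurable in $s$. Suppose that the system is at rest until an impulse at time $s$ puts it in a finitely supported state $v$. The error at time $t\ge s$ is then
$$
U(t,s)v=e^{(t-s)A}v-\int_s^t\mathcal K(t,\sigma)Ce^{(\sigma-s)A}v\,d\sigma .\tag{5}
$$
The estimator is *stable with bound $K$* if
$$
\|\mathcal K(t,s)\|\le K,\qquad\|U(t,s)\|\le K\qquad(t\ge s\ge0).
$$
Thus impulses in the measurement and in the state cause uniformly bounded errors. If (4) generates a bounded semigroup, the observer is a stable estimator with $U(t,s)=e^{(t-s)(A-FC)}$ and $\mathcal K(t,s)=U(t,s)F$.

The *halving time* of a stable estimator is
$$
\tau(T)=\inf\{t>0:\|U(t,0)P_T\|\le1/2\}.
$$
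An estimator has *order* $\alpha>0$ if it is stable and $\|U(t,0)A^{-1}\|=O(t^{-1/\alpha})$ as $t\to\infty$. Since $\|AP_T\|\le T$, there is then a constant $a>0$ such that
$$
\|U(aT^\alpha,0)P_T\|\le1/2\quad\text{for all }T.\tag{6}
$$

## III. OBSERVER DESIGN BY MODAL DAMPING

To a family $g=(g_j)$ of row vectors of length $r$ we assign the Cauchy matrix $\Gamma=\Gamma(g)$ with entries
$$
\Gamma_{jk}=\frac{g_jc_k}{\omega_j-\omega_k}\quad(j\ne k),\qquad\Gamma_{jj}=0 .
$$
Let $B_0=\{j:|\omega_j|<2\}$ and $B_n=\{j:2^n\le|\omega_j|<2^{n+1}\}$ for $n\ge1$. A pair $(j,k)\in B_n\times B_m$ is *near* if $|n-m|\le1$, and *far* otherwise. For far pairs,
$$
|\omega_j-\omega_k|\ge\tfrac12\max(|\omega_j|,|\omega_k|).\tag{7}
$$
Let $\Gamma_n$ be the finite submatrix of $\Gamma$ formed by the near pairs with $j\in B_n$.

**Lemma 1.** *Let $\sum_{j\in J}|g_j|^2<\infty$ and $\sup_n\|\Gamma_n\|<\infty$. Then $\Gamma$ is bounded on $H$.*

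*Suppose also that $g_{-j}=\overline{g_j}$, and that the numbers $\varepsilon_j=g_jc_j$ are positive, bounded and constant on each $B_n$. Put $E=\operatorname{diag}(\varepsilon_j)$. Then, for every sufficiently small $\nu>0$, there are a real gain $F$ and an operator $S$ with $\|S-I\|\le1/5$ such that*
$$
A-FC=S^{-1}(A-\nu E)S.\tag{8}
$$

*Proof.* The near part of $\Gamma$ has norm at most $3\sup_n\|\Gamma_n\|$. By (7), the far part has Hilbert–Schmidt norm at most $2\kappa(\sum|g_j|^2)^{1/2}$. Hence $\Gamma$ is bounded.

Define
$$
S_{jk}=\frac{\nu g_jc_k}{\nu\varepsilon_j+i(\omega_k-\omega_j)} .
$$
Then $S_{jj}=1$. For $j\ne k$ we have $S_{jk}=i\nu\Gamma_{jk}(1-m_{jk})$, where
$$
m_{jk}=\int_0^\infty\nu\varepsilon_je^{-\nu\varepsilon_js}e^{i\omega_js}e^{-i\omega_ks}\,ds .
$$
Since $\varepsilon_j$ is constant on $B_n$, multiplying the entries of $\Gamma_n$ by $m_{jk}$ gives an average of the matrices $e^{sA}\Gamma_ne^{-sA}$. The corresponding block of $S-I$ therefore has norm at most $2\nu\|\Gamma_n\|$. For far pairs we use $|S_{jk}|\le\nu|\Gamma_{jk}|$ and the Hilbert–Schmidt bound. Thus $\|S-I\|=O(\nu)$.

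Let $G:\mathbb C^r\to H$ have the rows $g_j$, and put $F=\nu S^{-1}G$. This gain is real because $S_{-j,-k}=\overline{S_{jk}}$. Comparison of entries gives
$$
(A-\nu E)Sv=SAv-\nu GCv=S(A-FC)v
$$
for finitely supported $v$. As $A-\nu E$ is closed, the identity extends to $D(A)$. So the right-hand side of (8) extends the left-hand side.

Finally, $\|C(\lambda-A)^{-1}\|^2\le\sum|c_k|^2/(\lambda^2+\omega_k^2)\to0$ as $\lambda\to+\infty$. For large $\lambda$, the operator $\lambda-A+FC$ is thus surjective, while its extension $S^{-1}(\lambda-A+\nu E)S$ is injective. The two operators coincide. ∎

If (8) holds with a bounded invertible $S$ and bounded $\varepsilon_j\gtrsim|\omega_j|^{-\alpha}$, then the observer has order $\alpha$. Indeed, its semigroup is bounded, $ASA^{-1}$ is bounded by the closed graph theorem, and
$$
\|e^{t(A-FC)}A^{-1}\|\lesssim\sup_j|\omega_j|^{-1}e^{-\nu\varepsilon_jt}\lesssim t^{-1/\alpha}.\tag{9}
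$$

## IV. ESTIMATES OF THE CAUCHY MATRIX

In this section $T$ is fixed and all indices belong to $J_T$. A *gap* is the open interval between two consecutive frequencies. Let $\mu=(\mu_x)$ be a probability vector on the gaps, and let $\mu_{jk}$ be the total mass of the gaps between $\omega_j$ and $\omega_k$. We introduce the $r\times r$ matrices
$$
W_j(\mu)=I+\sum_{k\ne j}\frac{\mu_{jk}\,c_kc_k^*}{(\omega_j-\omega_k)^2}
$$
and define
$$
\Phi(T)=\max_\mu\sum_{j\in J_T}\frac1{c_j^*W_j(\mu)^{-1}c_j}.\tag{10}
$$
For $r=1$ the sum is affine in $\mu$, and (10) reduces to (1). Adding modes increases the matrices $W_j(\mu)$, so $\Phi$ is nondecreasing. Since $W_j\ge I$, we have $\Phi(T)\ge\sum|c_j|^{-2}$. The Cauchy–Schwarz inequality then bounds the number of modes:
$$
|J_T|^2\le\sum|c_j|^{-2}\sum|c_j|^2\le\kappa^2T^2\Phi(T).\tag{11}
$$

For a gap $x$, let $\sigma_x(g)$ be the sum of $|\Gamma_{jk}|^2$ over the ordered pairs whose frequencies lie on different sides of $x$. We call $g$ *normalized* if $g_jc_j=1$ for all $j\in J_T$.

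**Lemma 2.** *We have*
$$
\Phi(T)=\min_{g\text{ normalized}}\Big(\sum_j|g_j|^2+\max_x\sigma_x(g)\Big).
$$
*The minimizer is unique and satisfies $g_{-j}=\overline{g_j}$.*

*Proof.* The function
$$
\sum_jg_jW_j(\mu)g_j^*=\sum_j|g_j|^2+\sum_x\mu_x\sigma_x(g)
$$
is convex in $g$ and affine in $\mu$, and $\mu$ ranges over a compact simplex. The minimax theorem allows us to interchange the minimum over $g$ and the maximum over $\mu$. For $W>0$ and $c\ne0$, the minimum of $hWh^*$ over rows $h$ with $hc=1$ is $1/(c^*W^{-1}c)$. This gives the formula.

The minimized expression is coercive and strictly convex. Both it and the constraints are invariant under $g_j\mapsto\overline{g_{-j}}$, which proves the last assertion. ∎

The next lemma compares these sums of squares with the operator norm.

**Lemma 3.** *Let $g$ be normalized and $\Gamma=\Gamma(g)$. Then:*

*(a) $\|\Gamma\|\le\lceil\log_2|J_T|\rceil\max_x\sigma_x(g)^{1/2}$.*

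*(b) A closed interval of length $\ell$ with $\ell\|\Gamma\|<1$ contains at most $r$ of the frequencies.*

*(c) $\max_x\sigma_x(g)\lesssim r\|\Gamma\|^2\log(2+T\|\Gamma\|)$, with an absolute constant.*

*Proof.* (a) Split the ordered index set into two nearly equal halves. The off-diagonal part of the resulting $2\times2$ block matrix has Hilbert–Schmidt norm at most $\max_x\sigma_x^{1/2}$. The norm of the block diagonal part is the larger of the norms of its two blocks. Repeat the argument in each block.

(b) Let $\Gamma'$ be the restriction of $\Gamma$ to the frequencies in the interval. Let $x_0$ be its midpoint, and put $\Omega=\operatorname{diag}(\omega_j-x_0)$. On these indices,
$$
(g_jc_k)_{j,k}=I+\Omega\Gamma'-\Gamma'\Omega .
$$
The commutator has norm at most $\ell\|\Gamma\|<1$, so the matrix is invertible. Its rank is at most $r$.

(c) Fix a point $x_0$ in the gap $x$ and a number $\ell>0$. Consider the block $(g_jc_k)$ with $\omega_j\in[x_0-\ell,x_0)$ and $\omega_k\in(x_0,x_0+\ell]$. Its entries are
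$$
(\omega_j-x_0)\Gamma_{jk}-\Gamma_{jk}(\omega_k-x_0),
$$
so its norm is at most $2\ell\|\Gamma\|$. Its rank is at most $r$, so its squared Hilbert–Schmidt norm is at most $4r\ell^2\|\Gamma\|^2$. The same holds with the two sides interchanged. Hence the pairs with $\ell/2<|\omega_j-\omega_k|\le\ell$ contribute at most $32r\|\Gamma\|^2$ to $\sigma_x$.

Apply this bound for $\ell=2T,T,T/2,\dots$, and stop at the first $\ell$ with $2\ell\|\Gamma\|<1$. The number of steps is $O(\log(2+T\|\Gamma\|))$. The remaining pairs lie in $[x_0-\ell,x_0+\ell]$. By (b), they contribute at most $r\|\Gamma\|^2$. ∎

## V. OPTIMAL CONVERGENCE RATE

We first show that every stable estimator with a finite halving time produces a solution of a time-independent Sylvester equation.

**Lemma 4.** *Let an estimator be stable with bound $K$, and let $\|U(t,0)P_T\|\le1/2$. There are operators $Q,R:H\to P_TH$ and $G:\mathbb C^r\to P_TH$, each of norm at most $2K$, such that $RP_T=0$ and*
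$$
i(\omega_j-\omega_k)Q_{jk}+G_jc_k=\frac{\delta_{jk}+R_{jk}}t\qquad(j\in J_T,\ k\in J),\tag{12}
$$
*where $G_j$ are the rows of $G$. The family $g_j=tG_j$, $j\in J_T$, is normalized and satisfies*
$$
\sum_j|g_j|^2\le4rK^2t^2,\qquad\|\Gamma(g)\|\le4Kt,\tag{13}
$$
*where $\Gamma(g)$ is indexed by $J_T\times J_T$. For an observer with a constant gain $F$, we have $G=QF$.*

*Proof.* Write $P=P_T$. On operators in $PH$, the map $Z\mapsto e^{-tA}ZPU(t,0)P$ has norm at most $1/2$. Hence there is $Z$ with $\|Z\|\le2$ and
$$
Z-e^{-tA}ZPU(t,0)P=I\quad\text{on }PH.
$$
Put $Y(s)=e^{(s-t)A}ZPU(t,s)$. Then
$$
Y(t)-Y(0)=P+R,\qquad R=-e^{-tA}ZPU(t,0)(I-P).
$$
For finitely supported $v$, formula (5) shows that $U(t,s)v$ is absolutely continuous in $s$, with derivative $-U(t,s)Av+\mathcal K(t,s)Cv$. Therefore
$$
\frac d{ds}Y(s)v=AY(s)v-Y(s)Av+e^{(s-t)A}ZP\mathcal K(t,s)Cv .
$$
Averaging over $[0,t]$ gives (12) with
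$$
Q=\frac1t\int_0^tY(s)\,ds,\qquad G=\frac1t\int_0^te^{(s-t)A}ZP\mathcal K(t,s)\,ds .
$$
If $\mathcal K=UF$, then $G=QF$.

For $k\in J_T$, equation (12) says that $g_jc_j=1$ and that $\Gamma_{jk}=-itQ_{jk}$ when $j\ne k$. Removing the diagonal at most doubles the norm of a matrix, and $\|G\|_{HS}^2\le r\|G\|^2$. This proves (13). ∎

Put $L(T)=\log(2+T+\Phi(T))$, and define $\alpha_*\in[0,\infty]$ by (2) and (10).

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Every stable estimator with bound $K$ satisfies*
$$
\tau(T)\gtrsim\sqrt{\Phi(T)/L(T)}\quad\text{for all }T,
$$
*with a constant depending only on $r$ and $K$.*

*(b) There is one real constant gain $F$ for which $A-FC$ is similar to $\operatorname{diag}(i\omega_j-d_j)$ with $d_j>0$, and*
$$
\tau(T)\lesssim\sqrt{\Phi(4T)}\,L(4T)\quad\text{for all }T.
$$

*(c) This observer has order $\alpha$ for every $\alpha>\alpha_*$. No estimator has order $\alpha<\alpha_*$.*

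*Proof.* (a) Suppose that $\|U(t,0)P_T\|\le1/2$. Insert the family from Lemma 4 in Lemma 2 and apply Lemma 3(c). We obtain
$$
\Phi(T)\lesssim rK^2t^2\log(2+4KTt).\tag{14}
$$
If $t\ge\Phi(T)^{1/2}$, the required bound holds because $L>1$. Otherwise the logarithm in (14) is at most a constant, depending on $K$, times $L(T)$. The bound follows again.

(b) For each nonempty $B_n$, let $T_n=2^{n+2}$, and let $g^{(n)}$ be the minimizer of Lemma 2 for $T_n$. For $j\in B_n$ set
$$
\varepsilon_j=\frac1{\Phi(T_n)^{1/2}L(T_n)},\qquad g_j=\varepsilon_jg_j^{(n)} .
$$
Then $g_jc_j=\varepsilon_j\le|c_1|$ and $g_{-j}=\overline{g_j}$. Moreover,
$$
\sum_{j\in B_n}|g_j|^2\le L(T_n)^{-2}\lesssim(n+1)^{-2},
$$
so $g$ is square summable. All indices of $\Gamma_n$ belong to $J_{T_n}$. Lemma 3(a) and (11) give
$$
\|\Gamma_n\|\le\lceil\log_2|J_{T_n}|\rceil/L(T_n)\lesssim1 .
$$
Lemma 1 now provides $F$, $S$ and $d_j=\nu\varepsilon_j$.

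If $j\in B_n\cap J_T$, then $T_n\le4T$. Thus
$$
\varepsilon_j\ge\frac1{M(T)}\quad(j\in J_T),\qquad M(T):=\Phi(4T)^{1/2}L(4T).\tag{15}
$$
From (8) and $\|S-I\|\le1/5$ we get
$$
\|e^{t(A-FC)}P_T\|\le\tfrac54\big(e^{-\nu t/M(T)}+\tfrac15\big).
$$
The right-hand side is at most $1/2$ for all $t\ge\nu^{-1}M(T)\log5$.

(c) If $\alpha>\alpha_*$, then $M(T)\lesssim T^\alpha$, and (15) and (9) show that the observer has order $\alpha$. Conversely, for an estimator of order $\alpha$, relations (6) and (14) give $\Phi(T)\lesssim T^{2\alpha}\log(2+T)$. Hence $\alpha\ge\alpha_*$. ∎

Theorem 1 does not decide the case $\alpha=\alpha_*$. For constant gains, the following criterion does.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\alpha>0$. The following are equivalent.*

*(i) Some observer with a constant gain has order $\alpha$.*

*(ii) There are rows $g_j$, $j\in J$, such that $g_jc_j=|\omega_j|^{-\alpha}$, $\sum|g_j|^2<\infty$, and $\Gamma(g)$ is bounded on $H$.*

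*(iii) For some real gain, $A-FC$ is similar to $\operatorname{diag}(i\omega_j-d_j)$ with $d_j\asymp|\omega_j|^{-\alpha}$.*

*Proof.* Assume (ii). The replacement of $g_j$ by $(g_j+\overline{g_{-j}})/2$ preserves all three conditions. Multiplying the rows by bounded positive factors, we can then arrange that $g_jc_j=2^{-n\alpha}$ on $B_n$. Lemma 1 gives (iii), and (iii) implies (i) by (9).

Assume (i). For each nonempty $B_n$, apply Lemma 4 with $T_n=2^{n+2}$ and $t_n=aT_n^\alpha$, as permitted by (6). We obtain $Q^{(n)}$, $R^{(n)}$ and $G^{(n)}=Q^{(n)}F$. Put
$$
g_j=|\omega_j|^{-\alpha}t_nG_j^{(n)},\qquad j\in B_n .
$$
The factors $|\omega_j|^{-\alpha}t_n$ are bounded. So $g_jc_j=|\omega_j|^{-\alpha}$, and $\sup_n\|\Gamma_n\|<\infty$ by (13).

Let $\Pi_n$ be the projection onto the modes in $B_n$, and put $\widetilde\Pi_n=\sum_{|m-n|\le1}\Pi_m$. By the first part of Lemma 1, it remains to prove that the numbers $b_n=\|\Pi_nG^{(n)}\|_{HS}$ are square summable.

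For $n\ge1$, consider $X=\Pi_nQ^{(n)}(I-\widetilde\Pi_n)$. By (12), its entries on far pairs are
$$
X_{jk}=\frac{R^{(n)}_{jk}}{it_n(\omega_j-\omega_k)}-\frac{G^{(n)}_jc_k}{i(\omega_j-\omega_k)} .
$$
The first term vanishes unless $|\omega_k|>2^{n+2}$, whereas $|\omega_j|<2^{n+1}$. The expansion $(\omega_j-\omega_k)^{-1}=-\sum_{m\ge0}\omega_j^m\omega_k^{-m-1}$ shows that this term defines an operator of norm at most $2^{-n}K/t_n$. By (7), the second term has Hilbert–Schmidt norm at most $\rho_nb_n$, where
$$
\rho_n^2=4\sum_k\frac{|c_k|^2}{\max(2^n,|\omega_k|)^2}\to0 .
$$
Since $\Pi_nG^{(n)}=\Pi_nQ^{(n)}\widetilde\Pi_nF+XF$, we find
$$
b_n\le2K\|\widetilde\Pi_nF\|_{HS}+\big(2^{-n}K/t_n+\rho_nb_n\big)\|F\|_{HS}.
$$
For large $n$ the last term can be absorbed in the left-hand side. As $\sum_n\|\widetilde\Pi_nF\|_{HS}^2\le3\|F\|_{HS}^2$, it follows that $\sum b_n^2<\infty$. ∎

For $r=1$ the numbers $g_j$ in (ii) are determined uniquely. Put $v_j=|c_j|^2$ and $w_j=|\omega_j|^{-2\alpha}|c_j|^{-2}$. A constant gain of order $\alpha$ then exists if and only if $\sum w_j<\infty$ and
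$$
\sum_jw_j\Big|\sum_{k\ne j}\frac{f_kv_k}{\omega_j-\omega_k}\Big|^2\lesssim\sum_k|f_k|^2v_k
$$
for all finitely supported $f$. This is the two-weight inequality for the Hilbert transform, studied in [15], [16].

Theorem 2 also determines how many bounded sensors a given rate requires.

**Corollary 1.** *Let Assumption 1 hold, and fix $r\in\mathbb N$ and $\alpha>0$. A bounded output operator with $r$ components admitting a constant gain of order $\alpha$ exists if and only if*
$$
\sum_{j\ge1}\omega_j^{-\alpha}<\infty\quad\text{and}\quad\inf_{j\ge1}\omega_j^\alpha(\omega_{j+r}-\omega_j)>0 .
$$

*Proof.* Suppose that such an output and gain exist. Assumption 2 holds, because the error in an invisible mode does not decay. Theorem 2 gives $\sum|\omega_j|^{-\alpha}\le\sum|g_j||c_j|<\infty$. By (6), (13) and Lemma 3(b), we have $\omega_{j+r}-\omega_j\gtrsim\omega_{j+r}^{-\alpha}$. This gives the second condition when $\omega_{j+r}\le2\omega_j$. Otherwise $\omega_{j+r}-\omega_j\ge\omega_1$.

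Conversely, let $c_{\pm j}$ be $\omega_j^{-\alpha/2}$ times the coordinate vector of $\mathbb C^r$ with index $j$ modulo $r$, and put $g_j=c_j^*$. Then $\Gamma$ splits into $r$ matrices with entries $|\omega_j\omega_k|^{-\alpha/2}/(\omega_j-\omega_k)$. Within each class, the distance $h_j$ from $\omega_j$ to the other frequencies satisfies $h_j\gtrsim|\omega_j|^{-\alpha}$. The Montgomery–Vaughan inequality [17] states that the matrix with zero diagonal and entries $\sqrt{h_jh_k}/(\omega_j-\omega_k)$ has norm at most $3\pi/2$. So condition (ii) of Theorem 2 holds. ∎

## VI. VIBRATIONS OF STRINGS, MEMBRANES AND CAVITIES

Consider the wave equation with a point sensor,
$$
w_{tt}=\Delta w\ \text{ in }\prod_{i=1}^d(0,l_i),\qquad y(t)=w(x^0,t),
$$
with Dirichlet boundary conditions and $d\le3$. Put $\theta_i=(\pi/l_i)^2$ and $\zeta_i=x_i^0/l_i$. In energy coordinates, the mode $m\in\mathbb N^d$ has
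$$
\omega_m^2=\sum_i\theta_im_i^2,\qquad c_m=\mathrm{const}\cdot\frac{\varphi_m}{\omega_m},\qquad\varphi_m=\prod_i\sin(\pi m_i\zeta_i).
$$
Assumptions 1 and 2 hold if the $\theta_i$ are rationally independent and the $\zeta_i$ are irrational. For $d\ge2$ there is no uniform spectral gap.

**Theorem 3.** *For almost all side lengths and sensor positions, $\alpha_*=2,3,5$ for $d=1,2,3$, respectively. If $d=3$, then for almost all side lengths every scalar output satisfying Assumption 2 has $\alpha_*\ge5$.*

The optimal rates are thus $t^{-1/2}$, $t^{-1/3}$ and $t^{-1/5}$, up to an arbitrarily small loss in the exponent. In a generic cavity, no single sensor has a better exponent than a generic point sensor.

*Proof.* *Step 1: $\alpha_*\le\max(d+1,2d-1)$.* Restrict $\theta$ to a compact cube in $(0,\infty)^d$, and bound the maximum in (1) by the sum over all pairs. The pairs with $|\omega_j-\omega_k|\ge|\omega_k|/2$ contribute at most $4\kappa^2\sum|c_j|^{-2}$. In each remaining pair, the frequencies have the same sign and are comparable. With $D_{mm'}=\omega_m^2-\omega_{m'}^2$, we obtain
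$$
T^{-2}\Phi(T)\lesssim\sum_m|\varphi_m|^{-2}+\sum_{m\ne m'}|\varphi_mD_{mm'}|^{-2},
$$
where the sums run over $|m|,|m'|\lesssim T$.

Let $0<q<1$. The integrals $\int|\varphi_m|^{-q}d\zeta$ are bounded uniformly in $m$. If $m_i\ne m_i'$, integration in $\theta_i$ gives
$$
\int|D_{mm'}|^{-q}d\theta\lesssim|m_i-m_i'|^{-q}(m_i+m_i')^{-q}.
$$
By the subadditivity of $s\mapsto s^{q/2}$,
$$
\iint\big(T^{-2}\Phi(T)\big)^{q/2}d\theta\,d\zeta\lesssim T^d+T^{2d-2q}.
$$
Apply Markov's inequality and the Borel–Cantelli lemma along $T=2^n$. Since $\Phi$ is monotone, $\alpha_*\le1+\max(d,2d-2q)/q$ almost everywhere. Now let $q\to1$.

*Step 2: $\alpha_*\ge d+1$.* By Dirichlet's approximation theorem, infinitely many $m_1$ satisfy $|\sin(\pi m_1\zeta_1)|\le\pi/m_1$. For each of them, the same theorem gives $1\le m_i\le m_1$ with $|\sin(\pi m_i\zeta_i)|\le\pi/m_1$ for $i\ge2$. These modes satisfy $|c_m|\lesssim\omega_m^{-d-1}$, and $\Phi(\omega_m)\ge|c_m|^{-2}$. This completes the proof for $d\le2$.

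*Step 3: small gaps for $d=3$.* The corresponding question for rectangles is studied in [18]. For rationally independent $\theta_i$, let $\Delta_\theta(T)$ be the least distance between two frequencies in $(0,T]$, and put
$$
\chi(\theta)=\limsup_{T\to\infty}\frac{\log(1/\Delta_\theta(T))}{\log T}.
$$
By (1), every scalar output has $\Phi(T)\ge2\Delta_\theta(T)^{-2}$, so $\alpha_*\ge\chi$. It suffices to prove that $\chi\ge5$ almost everywhere.

The function $\chi$ is measurable and invariant under scalar multiples of $\theta$. For $k\in\mathbb N$, the spectrum for $(k^2\theta_1,\theta_2,\theta_3)$ contains the spectrum for $k^2\theta$ and is contained in the spectrum for $\theta$. The same applies to the other coordinates. Hence $\chi$ is invariant under multiplication of the $\theta_i$ by squares of positive rationals. These form a dense subgroup of $(0,\infty)^3$, so $\chi$ is constant almost everywhere.

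Fix $\delta\in(0,1/2)$. For large $N=2^n$ and primes $N<p_1<p_2<p_3<p_4\le2N$, put
$$
a=p_1p_2,\qquad b=p_3p_4,\qquad\psi=N^{-4+\delta}.
$$
Call an integer $h\in(a/2,a]$ *good* if it has a prime factor $p\in(a^{1/2},a^{1/2+\delta}]$. It can have at most one such factor. By Mertens' theorem, the number of good integers is
$$
\sum_p\Big(\frac a{2p}+O(1)\Big)=\frac a2\big(\log(1+2\delta)+o(1)\big).
$$

Let $\mathcal E_{a,b}$ be the set of $(x,y)\in(0,1)^2$ such that $h-\psi<ax+by<h$ for some good $h$. The density of $ax+by$ at $s\in[0,a]$ is $s/(ab)$, and $b\le4a$. So $|\mathcal E_{a,b}|\gtrsim\psi$.

The set $\mathcal E_{a,b}$ is contained in the event $\{ax+by\bmod1\in(1-\psi,1)\}$, which has measure $\psi$. These events are pairwise independent, since the vectors $(a,b)$ are primitive and pairwise nonparallel. Consequently, $|\mathcal E\cap\mathcal E'|\lesssim|\mathcal E||\mathcal E'|$ for distinct sets of our family. There are $\gtrsim N^4/\log^4N$ sets for each $N$, so the sum of their measures diverges. By the Borel–Cantelli lemma for quasi-independent events, the points belonging to infinitely many of them form a set of positive measure.

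Take such a point with $x,y,1$ rationally independent, and let $\theta=(x,y,1)$. Write the corresponding good integer as $h=pv$, where $v<p$, and put
$$
m=(p_1+p_2,\ p_3+p_4,\ p-v),\qquad m'=(p_2-p_1,\ p_4-p_3,\ p+v).
$$
Then $D_{mm'}=4(ax+by-h)$ and $N\lesssim\omega_m\lesssim N^{1+2\delta}$. Thus $|\omega_m-\omega_{m'}|\lesssim N^{-5+\delta}$ for infinitely many $N$.

By scale invariance, $\chi\ge(5-\delta)/(1+2\delta)$ on a set of positive measure in $(0,\infty)^3$, and therefore almost everywhere. Let $\delta\to0$. ∎

## VII. THE COLLOCATED OBSERVER AND THE HAUTUS TEST

In this section $C$ is bounded, and Assumptions 1 and 2 hold.

If the frequencies are uniformly separated, then $\Gamma(g)$ is Hilbert–Schmidt for every square summable $g$. Theorem 2 reduces to $\sum|\omega_j|^{-2\alpha}|c_j|^{-2}<\infty$, in agreement with [7]. For $\omega_j=j^2$ and $c_j=1/j$, the rate obtained in [4] for the collocated observer is $t^{-1}$. By Theorem 2, a constant gain attains $t^{-\beta}$ for this system if and only if $\beta<4/3$.

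In general, let $\alpha>\alpha_*$. By (8) and (15), the resolvent of our $A-FC$ at $is$ is $O((1+|s|)^\alpha)$. This gives the Hautus inequality
$$
\|z\|\lesssim(1+|s|)^p\|(is-A)z\|+(1+|s|)^q|Cz|,\qquad z\in D(A),\ s\in\mathbb R,\tag{16}
$$
with $p=q=\alpha$. By [5], inequality (16) with $p=q=\alpha$ implies the rate $t^{-1/(2\alpha)}$ for collocated gains. Hence the infimum of the orders of the observer from [3] lies in $[\alpha_*,2\alpha_*]$.

The inequalities (16) cannot be used to compute $\alpha_*$.

**Proposition 1.** *There are two systems with the same frequencies and bounded scalar outputs, both satisfying Assumptions 1 and 2, with the following properties. Each satisfies (16) exactly when $p\ge2$ and $q\ge3/2$. The first has $\alpha_*=2$ and the second has $\alpha_*=5/2$, although every output coefficient of the second is at least as large as that of the first.*

*Proof.* For each $N=2^n$, $n\ge1$, take a cluster of $N$ frequencies $N+m/N^2$, $1\le m\le N$, with coefficients $N^{-3/2}$. Add to it the frequency $N+2/N$. Its coefficient is $N^{-3/2}$ in the first system and $N^{-1/2}$ in the second. The coefficients are square summable, and different clusters are at distance at least $1$.

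In both systems, $\sum_{J_T}|c_j|^{-2}\asymp T^4$ for large $T$. Pairs from different clusters contribute $O(T^4)$ to (1). A point $x$ splits at most one cluster, and the pairs with equal coefficients in that cluster contribute $O(N^4\log N)$. So $\alpha_*=2$ for the first system.

In the second system, the added frequency forms $N$ pairs within its cluster. Each has coefficient ratio $N$ and distance between $1/N$ and $2/N$. Their total contribution is of order $N^5$, and one point $x$ separates them all. So $\alpha_*=5/2$.

Test (16) on a mode with coefficient $N^{-3/2}$, and on the difference of two adjacent such modes, with $s$ equal to one of their frequencies. This gives $q\ge3/2$ and $p\ge2$.

Conversely, let $\omega_j$ be a frequency nearest to $s$. Its cluster has $N\lesssim1+|s|$. Put $f=(is-A)z$. For $k\ne j$,
$$
|z_k|\le\frac{2|f_k|}{|\omega_j-\omega_k|}\le2N^2|f_k| .
$$
In both systems $\sum_{k\ne j}|c_k|^2/(\omega_j-\omega_k)^2\lesssim N$. Therefore $|c_jz_j|\lesssim|Cz|+N^{1/2}\|f\|$. As $|c_j|\ge N^{-3/2}$, inequality (16) holds with $p=2$ and $q=3/2$. ∎

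## VIII. CONCLUSIONS

Under Assumptions 1 and 2, the function $\Phi$ determines the best halving time of stable linear estimators, up to logarithmic factors and a fixed dilation of the frequency range. It determines the optimal polynomial exponent exactly. Time dependence and memory in a stable linear estimator cannot improve this exponent. It is approached by a constant gain that damps each mode and leaves its frequency unchanged.

The lower bounds do not cover nonlinear estimators or estimators with unbounded impulse responses. The exact criterion at the critical exponent concerns constant gains only. We have not determined the best logarithmic factors in Theorem 1.
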